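# On the Self-Tuned Momentum of the Accelerated Noise-Tolerant Power Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The accelerated noise-tolerant power method needs a momentum parameter that depends on an unknown eigenvalue. Xu (2023) proposed reading it off the current $p$-column iterate. We ask what this feedback does to the column that supplies the estimate, and show that it drives that column to a critical state. From a generic start, every convergent noiseless run approaches the top-$p$ eigenspace only at the rate $1/(t\sqrt{\log t})$. The relative error of the $p$-th eigenvalue is on average $1/(4t^2\log t)$, where the constant $1/4$ depends on neither the matrix nor the start. One arbitrarily small perturbation can remove the $p$-th eigenvector from the output. We then show that one spare column repairs both defects if the momentum comes from the smallest Ritz value. The method then attains the accelerated rate under non-decaying adversarial noise, with no spectral input. The original rule, which uses the smallest diagonal entry, admits no such guarantee.

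## 1 INTRODUCTION

Matrix products are inexact in many eigenspace computations, for instance because of privacy constraints or inner linear solvers. The noisy power method (Hardt and Price, 2014) covers these settings, and momentum accelerates it. Let $A\succeq0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. For a target rank $k$ and an iteration rank $p\ge k$, the accelerated method performs the QR factorizations

$$X_1R_1=\tfrac12AX_0+\xi_0,\qquad X_{t+1}R_{t+1}=AX_t-\beta_tX_{t-1}R_t^{-1}+\xi_t\in\mathbb R^{n\times p},\tag{1}$$

where $\xi_t$ is noise. Existing analyses take $\beta_t$ constant and choose it from the spectrum. As a practical substitute, Xu (2023, Remark 2) takes $2\sqrt{\beta_t}$ from the diagonal of

$$M_t=\operatorname{sym}\big(X_t^\top(AX_t+\xi_t)\big),$$

where sym denotes the symmetric part. The experiments there use the smallest diagonal entry, both for $p=k$ and for $p>k$. We study this rule and its basis-independent version. In both, $\beta_t=b_t^2/4$, with

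$$b_t=\max\{0,\min_j(M_t)_{jj}\}\quad\text{(diagonal rule)},\qquad b_t=\max\{0,\lambda_{\min}(M_t)\}\quad\text{(Ritz rule)}.\tag{2}$$

The two rules coincide for $p=1$.

If $b_t$ tends to $\lambda_p$, as intended, then $\beta_t$ tends to $\lambda_p^2/4$. At that constant value, Eq. (1) does not converge to the top-$p$ eigenspace at all. Does the self-tuned iteration converge, how fast, and with what noise tolerance?

Our analysis has three key steps. The first writes each step, for arbitrary $\beta_t$ below the critical value, as a rotation composed with a contraction. The second shows that the amplitude of the $p$-th eigenvector follows a discrete version of $a''=F/a$, whose solutions grow like $t\sqrt{2F\log t}$. The third counts, scale by scale, the iterations at which the momentum is too small. Our contributions are as follows:

- We determine the exact convergence law of both rules, including a universal constant.
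- We show that for $p=k$ no positive noise level is tolerated uniformly in time.
- We prove acceleration and noise tolerance for the Ritz rule with $p=k+1$, and give a counterexample for the diagonal rule.

Section 2 discusses earlier work. Section 3 states and proves the results, Section 4 gives applications, and Section 5 concludes.

## 2 RELATED WORK

Xu et al. (2018) analyzed constant momentum through Chebyshev polynomials. Xu (2023) treated noise and $p\ge k$ by expanding the last iterate in such polynomials, under noise bounds that decay exponentially. We use the same expansion with variable coefficients.

The closest result is that of Aguié et al. (2026). For constant momentum and $p=k$, they obtain acceleration under the conditions of Hardt and Price and show that these conditions are tight. Our Lemma 3.9 follows their separate treatment of the leading and trailing blocks. They also adopt the diagonal rule with $p=k+1$, as a heuristic without a proof.

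Other tuning schemes have been studied for a single vector. Rabbani et al. (2021) estimate $\lambda_2$ in an unaccelerated first phase. They remark in passing that momentum taken from the Rayleigh quotient would behave almost like the plain power method. Theorem 3.1 shows that updating it at every step loses linear convergence altogether. Austin et al. (2024) tune from residual ratios, with exact products.

Ending a Chebyshev interval at a Ritz value and carrying spare columns are established practice in filtered subspace iteration (Rutishauser, 1970; Zhou et al., 2006). There the recurrence restarts whenever the interval changes, whereas Eq. (1) never restarts. The energy in Lemma 3.5 is the classical one for over-relaxation, whose connection to Chebyshev iteration is due to Golub and Varga (1961).

**Table 1: Comparison of guarantees.** Here $\Delta=\lambda_k-\lambda_{k+1}$ and $\rho=\Delta/\lambda_k$. The quantity $\tau$ measures the initial angle, and $L=\log(3\tau/(\rho\epsilon))$.

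| | Momentum | Iterations | Noise norm |
|---|---|---|---|
| Hardt and Price (2014) | none | $O(\rho^{-1}\log\frac\tau\epsilon)$ | $O(\Delta\min\{\epsilon,\frac1\tau\})$ |
| Xu (2023), $p=k$ | $\lambda_{k+1}^2/4$ | $O(\rho^{-1/2}\log\frac\tau\epsilon)$ | exponentially decaying |
| Aguié et al. (2026) | $\lambda_{k+1}^2/4$ | $O(\rho^{-1/2}\log\frac\tau\epsilon)$ | $O(\Delta\min\{\epsilon,\frac1\tau\})$ |
| This work, $p=k$ | Ritz rule | $\Theta\big(1/(\epsilon\sqrt{\log(1/\epsilon)})\big)$ as $\epsilon\to0$ | zero, uniformly in time |
| This work, $p=k+1$ | Ritz rule | $O(\rho^{-1/2}L)$ | $O(\Delta\min\{\epsilon,\frac1{\tau L^2}\})$ |

## 3 ANALYSIS

Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $A$. Write $U_j=[u_1,\dots,u_j]$ and $U_{-j}=[u_{j+1},\dots,u_n]$, with eigenvalue matrices $\Lambda_j$ and $\Lambda_{-j}$. Norms are 2-norms, and $\sin\theta(X,U)=\|(I-XX^\top)U\|$. Let $X_t^{(j)}$ be the first $j$ columns of $X_t$, and put $\theta_{j,t}=\theta(X_t^{(j)},U_j)$. The output of the method is $X_T^{(k)}$.

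A run *breaks down* if some $R_t$ is singular. We call the column-orthonormal start $X_0$ *generic* if, for each $j\le p$, all $j\times j$ minors of $U_n^\top X_0^{(j)}$ are nonzero. The usual Gaussian start is generic almost surely. Lemmas are proved in Appendix B.

### 3.1 Main Results

**Theorem 3.1** *Let $p<n$ and $\lambda_{p-1}>\lambda_p>\lambda_{p+1}$, where $\lambda_0=\infty$. Let $X_0$ be generic and $\xi_t\equiv0$.*

*(i) Under the Ritz rule, the run does not break down and $\theta_{p,t}\to0$.*

*(ii) Under either rule, suppose that the run does not break down and $\theta_{p,t}\to0$. Put $\phi_i=\arccos(\lambda_i/\lambda_p)$ for $i>p$. Then there are phases $\psi_i$ and weights $\omega_i>0$ with $\sum_{i>p}\omega_i=1$ such that*

$$\frac{\lambda_p-b_t}{\lambda_p}=\frac1{2t^2\log t}\Big(\sum_{i>p}\omega_i\cos^2(t\phi_i+\psi_i)+o(1)\Big),$$

$$\sin^2\theta_{p,t}=\frac1{2t^2\log t}\Big(\sum_{i>p}\frac{\omega_i\lambda_p}{\lambda_p-\lambda_i}\cos^2(t\phi_i+\psi_i)+o(1)\Big).$$

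*For every $k<p$,*

$$\limsup_{t\to\infty}\ \big(\sin\theta(X_t,U_k)\big)^{1/t}=\frac{\lambda_p}{\lambda_k+\sqrt{\lambda_k^2-\lambda_p^2}}.$$

**Remark 1** Averaging gives

$$\lim_{T\to\infty}\frac1T\sum_{t=1}^Tt^2\log t\cdot\frac{\lambda_p-b_t}{\lambda_p}=\frac14 .$$

Neither a large gap nor a warm start improves this constant. For $p=k$, self-tuning is therefore eventually slower than using no momentum. For $p>k$, the span converges at the Chebyshev rate of the constant momentum $\lambda_p^2/4$, which is the best choice for $p-1$ columns. In this sense self-tuning costs exactly one column.

**Theorem 3.2** *Consider a run as in Theorem 3.1(ii), and let $\delta>0$. For every sufficiently large $T$, there is a noise sequence with a single nonzero term, of norm at most $\delta$, for which the perturbed run either breaks down at step $T$ or has $X_T^\top u_p=0$.*

In the next theorem a breakdown of the spare column is harmless. If the last diagonal entry of $R_t$ vanishes, complete $X_t$ by any orthogonal unit vector and replace that entry by 1.

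**Theorem 3.3** *There are absolute constants $c,C>0$ with the following property. Use the Ritz rule with $p=k+1\le n$, and suppose $\Delta=\lambda_k-\lambda_{k+1}>0$. For $\epsilon\in(0,1)$ put*

$$\rho=\frac\Delta{\lambda_k},\qquad\tau=\max\{\sec\theta_{k,0},\sec\theta_{p,0}\}<\infty,\qquad L=\log\frac{3\tau}{\rho\epsilon}.$$

*If $\|\xi_t\|\le\delta:=c\Delta\min\{\epsilon,1/(\tau L^2)\}$ for all $t$, then $\tan\theta_{k,t}\le\epsilon$ for all $t\ge T:=\lceil CL/\sqrt\rho\,\rceil$.*

**Remark 2** No gap below $\lambda_{k+1}$ is needed. Compared with optimally tuned momentum, the costs are the spare column and its initial angle, the $\log(1/\rho)$ in $L$, and the factor $L^2$. For $\epsilon\le1/(\tau L^2)$, the tolerance has the optimal order $\Delta\epsilon$.

**Proposition 3.4** *For $k=2$ and $p=n=3$, there are a matrix with distinct positive eigenvalues and a start with $\tau<\infty$ for which the noiseless diagonal rule never breaks down and $\sin\theta_{k,t}\to1$.*

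The proof is in Appendix A. It exploits the fact that the smallest diagonal entry can exceed $\lambda_k$.

### 3.2 Proof of Theorem 3.1

We first reduce Eq. (1) to scalar recurrences. We then show that the trailing components oscillate with asymptotically constant amplitudes, and solve for the $p$-th component.

A *solution at $\lambda$* is a sequence satisfying $y_{t+1}=\lambda y_t-\beta_ty_{t-1}$. Its ratios $r_t=y_{t+1}/y_t$ obey

$$r_t=\lambda-\beta_t/r_{t-1},\tag{3}$$

which is nondecreasing in $\lambda$ and in $r_{t-1}>0$. Let $P_t(\lambda)$ be the solution with $P_0=1$ and $P_1=\lambda/2$. Let $G_{t,s}(\lambda)$, for $t\ge s$, be the solution with $G_{s,s}=0$ and $G_{s+1,s}=1$.

Set $\widehat X_t=X_tR_t\cdots R_1$. Multiplying Eq. (1) by $R_t\cdots R_1$ gives

$$\widehat X_1=(\tfrac12A+\xi_0X_0^\top)\widehat X_0,\qquad\widehat X_{t+1}=(A+\xi_tX_t^\top)\widehat X_t-\beta_t\widehat X_{t-1}.\tag{4}$$

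**Lemma 3.5** *Let $\mu>0$ and $b_t\le\mu$ for $t>t_0$. Let $a$ be a solution at $\mu$ with $a_{t_0}>0$ and $a_{t_0+1}/a_{t_0}\in[\mu/2,\mu]$. Then $g_t:=1-\mu a_t/(2a_{t+1})\in[0,\frac12]$ for $t\ge t_0$.*

*For a solution $y$ at $\mu x$, put $Q_t=y_t/a_t$ and $D_t=xQ_t-Q_{t-1}$. Then for $t>t_0$,*

$$Q_{t+1}=xQ_t+(1-2g_t)D_t,\qquad D_{t+1}=(x^2-1)Q_t+x(1-2g_t)D_t.\tag{5}$$

*If $x=\cos\phi$, let $v_t=(Q_t\sin\phi,D_t)^\top$, and let $O_\phi$ be the clockwise rotation by $\phi$. Then*

$$v_{t+1}=O_\phi\operatorname{diag}(1,1-2g_t)v_t,\qquad\|v_{t+1}\|^2\le\|v_t\|^2-2g_tD_t^2.\tag{6}$$

*Finally, with $e_t=1-b_t^2/\mu^2$ and $\ell_t=1/g_t\in[2,\infty]$,*

$$\ell_t=1+\frac1{g_{t-1}+e_t(1-g_{t-1})}\le\ell_{t-1}+1.\tag{7}$$

Now let $\xi_t\equiv0$, so that $\widehat X_t=P_t(A)X_0$. Scale $A$ so that $\lambda_p=2$, and write $a_t=P_t(2)$ and $e_t=1-\beta_t$. Whenever it is finite, $\tan\theta_{j,t}$ is the norm of

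$$H_{j,t}:=U_{-j}^\top X_t^{(j)}(U_j^\top X_t^{(j)})^{-1}=P_t(\Lambda_{-j})H_{j,0}P_t(\Lambda_j)^{-1}.\tag{8}$$

By genericity and Cramer's rule, $H_{p,0}$ has no zero entry. Let $h_t=(h_{0,i}P_t(\lambda_i)/a_t)_{i>p}$ be the last column of $H_{p,t}$. Then $u_p+U_{-p}h_t$ lies in the range of $X_t$.

*Part (i).* Interlacing gives $b_t\le2$. By Lemma 3.5 and Eq. (3), $P_t(\lambda_j)\ge a_t>0$ for $j\le p$, so there is no breakdown.

Some $e_t$ is positive. Otherwise $P_t(\lambda_n)=\cos t\phi_n$, which is nonzero for $t=1$ or $t=2$. At that time $u_p+U_{-p}h_t$ has Rayleigh quotient below 2, a contradiction. Eq. (7) therefore gives $\ell_t=O(t)$ for large $t$.

Fix $i>p$ and apply Eq. (6) to $y=P(\lambda_i)$. It gives $\sum_tD_t^2/t<\infty$. By Eq. (5), $\|v_t\|=O(|D_t|+|D_{t+1}|)$, so $\sum_t\|v_t\|^2/t<\infty$. Since $\|v_t\|$ is nonincreasing, it tends to zero. Hence $P_t(\lambda_i)/a_t\to0$, and $H_{p,t}\to0$.

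*Part (ii).* By Eq. (8), the hypothesis implies

$$P_t(\lambda_i)/P_t(\lambda_j)\to0\qquad(j\le p<i),\tag{9}$$

where the denominators are nonzero for large $t$. Define $f_t=\sum_{i>p}(2-\lambda_i)h_{0,i}^2P_t(\lambda_i)^2$.

**Lemma 3.7** *We have $\beta_t>0$ and $b_t\to2$. For $j<p$, $P_{t+1}(\lambda_j)/P_t(\lambda_j)\to(\lambda_j+\sqrt{\lambda_j^2-4})/2$. There is $q\in(0,1)$ such that $P_t(\lambda_i)/P_t(\lambda_j)=O(q^t)$ for $j<p\le i$, and*

$$2-b_t=\frac{f_t}{a_t^2(1+\|h_t\|^2)}+O(q^t).\tag{10}$$

**Lemma 3.8** *We have $|a_t|\to\infty$. The numbers $z_t=a_{t+1}/a_t-1$ are eventually positive, and $|e_t|+z_t^2$ is summable over large $t$. For each $i>p$ there are $\alpha_i>0$ and $\psi_i$ with $P_t(\lambda_i)=\alpha_i\cos(t\phi_i+\psi_i)+o(1)$.*

Put

$$F=\tfrac12\sum_{i>p}(2-\lambda_i)h_{0,i}^2\alpha_i^2,\qquad\omega_i=\frac{(2-\lambda_i)h_{0,i}^2\alpha_i^2}{2F}.$$

Then $f_t=F+\tilde f_t+o(1)$, where $\tilde f_t=F\sum_i\omega_i\cos(2t\phi_i+2\psi_i)$. Since $2\phi_i\in(0,\pi]$, the sequence $\tilde f_t$ has bounded partial sums. As $z_t\to0$, we have $q^ta_t^2\to0$, and Eq. (10) gives $e_t=(f_t+o(1))/a_t^2$.

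Changing the sign of $a$ if necessary, take $a_t>0$ for large $t$. The increments $d_t=a_{t+1}-a_t$ satisfy $d_t-d_{t-1}=e_ta_{t-1}$. Multiplying by $d_t+d_{t-1}$ yields

$$d_t^2-d_{t-1}^2=(F+\tilde f_t+o(1))\gamma_t,\qquad\gamma_t=\frac{a_{t+1}-a_{t-1}}{a_t}\sim\log\frac{a_{t+1}}{a_{t-1}}>0 .$$

The differences $z_t-z_{t-1}=(e_t-z_{t-1}^2)/(1+z_{t-1})$ are absolutely summable. Thus $\gamma_t=z_t+z_{t-1}/(1+z_{t-1})$ has bounded variation. By summation by parts, the partial sums of $\tilde f_t\gamma_t$ are bounded. Therefore $d_t^2\sim2F\log a_t$.

By the mean value theorem, the increments of $a_t/\sqrt{\log a_t}$ tend to $\sqrt{2F}$. Hence

$$a_t^2\sim2Ft^2\log t .$$

Substitute this into Eq. (10) and into $\sin^2\theta_{p,t}=(1+o(1))\|h_t\|^2+O(q^t)$. The factor $F$ cancels, and the first two formulas follow.

For $k<p$, writing $H=H_{p,t}\to0$,

$$\sin\theta(X_t,U_k)=\Big\|(I+HH^\top)^{-1/2}H\begin{bmatrix}I_k\\0\end{bmatrix}\Big\|.$$

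Eq. (8) and Lemmas 3.7–3.8 give the stated rate. ∎

### 3.3 Proof of Theorem 3.2

Keep $\lambda_p=2$. Choose an integer $N\ge2$ with $2/\sqrt N<\delta$. Choose a compact interval $I\subset(0,\delta)$, with $2/\sqrt N$ in its interior, on which $(N-1)\eta^2<4$. Put $s=T-N$ and $\xi_s=\eta X_s$ for $\eta\in I$.

This noise adds $\eta$ to $b_s$. The perturbed iterates have the form $\widetilde P_t(A)X_0$, where, in terms of the unperturbed quantities,

$$\widetilde P_{s+1}(\lambda)=(\lambda+\eta)P_s(\lambda)-\tfrac14(b_s+\eta)^2P_{s-1}(\lambda).$$

We claim that, as $s\to\infty$ and uniformly on $I$,

$$\widetilde P_{s+j}(2)/a_s\to1-j\eta^2/4\qquad(0\le j\le N).\tag{11}$$

For $j=1$ the limit is $2+\eta-(2+\eta)^2/4$, as required. Suppose the claim holds up to some $j<N$. These limits are bounded below by a positive constant on $I$, so $|\widetilde P_{s+j}(2)|\to\infty$.

For $i>p$, $\widetilde P_{s+j}(\lambda_i)$ stays bounded, since at most $N$ steps with bounded coefficients have been taken. For $i<p$, the ratio $r_{s-1}$ at $\lambda_i$ exceeds that at 2 for large $s$. Monotonicity of Eq. (3) then gives

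$$|\widetilde P_{s+j}(\lambda_i)/\widetilde P_{s+j}(2)|\ge|P_s(\lambda_i)/a_s|\to\infty.$$

So step $s+j$ does not break down, and $\theta_{p-1,s+j}$ and $\theta_{p,s+j}$ tend to zero. Under either rule the perturbed $\beta_{s+j}$ tends to 1. This proves Eq. (11) for $j+1$.

The function $\eta\mapsto\widetilde P_T(2)$ is continuous. By Eq. (11), it changes sign on $I$ for large $T$. At a zero we have $u_p^\top\widehat X_T=0$. ∎

### 3.4 Proof of Theorem 3.3

We bound the error by a ratio of two scalar solutions, and then show that the feedback makes this ratio decay at the accelerated rate. We choose $C$ large first and $c$ small afterwards. The first lemma extends the usual Chebyshev bounds to variable momentum.

**Lemma 3.6** *Let $\mu>0$, $b_t\le\mu$ for all $t$, and $\lambda=\mu\cos\phi\in[0,\mu]$. Then*

$$|P_t(\lambda)|\le P_t(\mu),\qquad|G_{t,s}(\lambda)|\le G_{t,s}(\mu),\qquad|G_{t,s}(\lambda)|\sin\phi\le\frac{P_t(\mu)}{P_{s+1}(\mu)} .$$

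*For $\nu\ge\mu$, with the quotient read as a derivative when $\nu=\mu$,*

$$\sum_{s<t}G_{t,s}(\mu)P_s(\nu)\le2\,\frac{P_t(\nu)-P_t(\mu)}{\nu-\mu}.$$

From now on $\mu_0=\lambda_p+\delta$, $\mu=\lambda_p+3\delta$ and $a_t=P_t(\mu)$. Interlacing gives $b_t\le\mu_0$. The symbols $g_t,\ell_t,e_t$ refer to Lemma 3.5 with this $\mu$ and $a$.

**Lemma 3.9** *Let $j\in\{k,p\}$ and $\mu_*\in\{\mu_0,\mu\}$. Suppose $\sec\theta_{j,s}\le K$ for $s<t$, and that $\nu=\lambda_j-2K\delta$ has $P_s(\nu)>0$ for $s\le t$. Then for each fixed vector $\mathbf c$, the quantity $\|U_j^\top\widehat X_s^{(j)}\mathbf c\|/P_s(\nu)$ is nondecreasing for $s\le t$. Moreover,*

$$P_t(\nu)\tan\theta_{j,t}\le\tau P_t(\mu_*)+\delta\sum_{s<t}G_{t,s}(\mu_*)P_s(\nu)\sec\theta_{j,s}.$$

*Step 1: the first $k$ columns.* Let $\nu=\lambda_k-6\tau\delta$. For small $c$ we have $\nu-\mu\ge\Delta/2$, so $x:=\nu/\mu\ge1+\rho/2$. Put $Q_t=P_t(\nu)/a_t$. Eq. (5) gives $D_t\ge0$ and $Q_{t+1}\ge xQ_t$. We claim that for all $t$,

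$$\tan\theta_{k,t}\le\tau/Q_t+\epsilon/2.\tag{12}$$

If this holds for $s<t$, then $\sec\theta_{k,s}\le2+\tau/Q_s\le3\tau$. Lemmas 3.9 and 3.6, both applied at $\mu_0$, give

$$P_t(\nu)\tan\theta_{k,t}\le\tau P_t(\mu_0)+\tau\big(a_t-P_t(\mu_0)\big)+\frac{4\delta P_t(\nu)}{\nu-\mu_0}\le\tau a_t+\frac\epsilon2P_t(\nu).$$

This proves Eq. (12). It remains to show $Q_T\ge2\tau/\epsilon$. For $\rho>1/2$ this follows from $x\ge5/4$, so assume $\rho\le1/2$.

*Step 2: the feedback.* The number $\chi=\tau\delta T^2/\mu$ is at most $8cC^2$, so we may take it as small as needed. Lemma 3.6 and Markov's polynomial inequality give $|P_t'|\le2t^2a_t/\mu$ on $[0,\mu]$. Hence $\nu'=\lambda_p-8\tau\delta$ satisfies $a_t/2\le P_t(\nu')\le a_t$ for $t\le T$.

Apply Lemma 3.9 inductively with $j=p$, $K=4\tau$ and $\mu_*=\mu$. It shows that there is no breakdown up to time $T$, and that

$$\tan\theta_{p,t}\le2\tau+32\chi\le3\tau\qquad(t\le T).$$

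For $0<\sigma\le1$, let $V_t(\sigma)$ be the supremum of $\|v_t\|$ over the solutions $P(\mu\cos\phi)$ with $\sigma\le\phi\le\pi/2$. It is at most 1 and is nonincreasing in $t\ge1$.

Fix $1\le t\le T$, and let $\mathbf y_s=\widehat X_s\mathbf c$ with $\|U_p^\top\mathbf y_t\|=1$. Lemma 3.9 gives $\|U_p^\top\mathbf y_s\|\le2a_s/a_t$. Thus $\|U_{-p}^\top\mathbf y_0\|\le2\tau/a_t$, and the forcing $\zeta_s=\xi_sX_s^\top\mathbf y_s$ has norm at most $8\tau\delta a_s/a_t$. By Eq. (4),

$$\mathbf y_t=P_t(A)\mathbf y_0+\sum_{s<t}G_{t,s}(A)\zeta_s.\tag{13}$$

Write $\lambda_i=\mu\cos\varphi_i$ for $i>p$. The third bound in Lemma 3.6, together with $a_s/a_{s+1}\le2/\mu$, gives

$$\Big(\sum_{i>p,\ \varphi_i\ge\sigma}\sin^2\varphi_i\,(u_i^\top\mathbf y_t)^2\Big)^{1/2}\le2\tau V_t(\sigma)+\frac{16\chi}T .$$

Since $\lambda_p-\lambda_i\le\mu\sin^2\varphi_i$ and $\|\mathbf y_t\|\ge1$, it follows that

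$$\lambda_p-\lambda_{\min}(X_t^\top AX_t)\le\mu\big(\sigma^2+(2\tau V_t(\sigma)+16\chi/T)^2\big).$$

Also $b_t\ge\lambda_{\min}(X_t^\top AX_t)-\delta$ and $e_t\le2(\mu-b_t)/\mu$. For small $\chi$ we conclude that

$$e_t\le2\sigma^2+16\tau^2V_t(\sigma)^2+\frac1{8T^2}\qquad(1\le t\le T,\ 0<\sigma\le1).\tag{14}$$

**Lemma 3.10** *Assume Eq. (14), and let $J_m=\{1\le t\le T:\ell_t<m\}$. For every power of two $m\le T$, $|J_m|\le C_1m\log(2\tau m)$, where $C_1$ is absolute.*

*Step 3: growth.* Choose a power of two $m\in[4/\sqrt\rho,8/\sqrt\rho)$. If $t\ge1$ and $t+m\le T$ lies outside $J_{2m}$, then Eq. (7) gives $g_s\le1/m$ on $[t,t+m]$.

On such a window, use $x^2-1\ge\rho$ and $(1-2/m)^m\ge1/16$ in Eq. (5). For $0\le i<m$ we obtain

$$D_{t+i}\ge i\rho Q_t/16,\qquad Q_{t+i+1}\ge Q_{t+i}+D_{t+i}/2.$$

Consequently $Q_{t+m}\ge(1+m(m-1)\rho/64)Q_t\ge\frac98Q_t$.

Some residue class modulo $m$ supplies at least $(T-m-|J_{2m}|)/m$ such windows with disjoint interiors. By Lemma 3.10 this number is at least $(C/8-O(1))L$. For large $C$ we get $Q_T\ge e^L\ge2\tau/\epsilon$. ∎

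## 4 APPLICATIONS

### 4.1 Generalized Eigenspace Computation

Let $A\succeq0$ and $B\succ0$. Keep the iterate $Z_t$ orthonormal in the $B$-inner product, and replace the product in Eq. (1) by an approximate solution $W_t=B^{-1}AZ_t+\xi_t$. Tune the momentum from $M_t=\operatorname{sym}(Z_t^\top BW_t)$.

As in Xu (2023), $X_t=B^{1/2}Z_t$ follows Eq. (1) for $B^{-1/2}AB^{-1/2}$ with noise $B^{1/2}\xi_t$. All three theorems therefore apply. In particular, under the hypotheses of Theorem 3.1, convergence for $p=k$ is sublinear even with exact solves.

Now take $p=k+1$ and the Ritz rule. Each column of $B^{-1}AZ_t$ has $B$-norm at most $\lambda_1$. Conjugate gradients thus meets the noise condition in $O(\sqrt{\kappa(B)}\log(p\lambda_1/\delta))$ steps per column. In total the solves use

$$O\Big(p\sqrt{\kappa(B)/\rho}\;L\log\frac{p\lambda_1}\delta\Big)$$

products with $B$. An underestimate of the gap affects only the solver accuracy, and hence only a logarithm.

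### 4.2 Canonical Correlation Analysis

For covariance matrices $C_{xx},C_{yy}\succ0$ and $C_{xy}$, take $(A,B)=(C_{xy}C_{yy}^{-1}C_{xy}^\top,C_{xx})$, and symmetrically for the second view. Theorems 3.1–3.3 hold with $\lambda_j$ equal to the $j$-th squared canonical correlation, and with $\xi_t$ the combined error of the two solves.

## 5 CONCLUSIONS

Self-tuned momentum drives the last column to a critical state, with a universal sublinear rate and no uniform noise tolerance. A spare column is therefore necessary. With the Ritz rule, one is enough for accelerated and noise-tolerant convergence.

Two questions remain open. We have not shown that the diagonal rule converges almost surely from a Gaussian start when $p\ge2$; Proposition 3.4 exhibits only an exceptional start. We also do not know whether the factor $L^2$ in Theorem 3.3 is necessary.

## A A FAILURE OF THE DIAGONAL RULE

We prove Proposition 3.4. Let $A=\operatorname{diag}(\Gamma,10,2)$, where $\Gamma$ is a large constant. For $\eta>0$ with $\eta^2\in[3/\Gamma,5/\Gamma]$, let $X_1$ have orthonormal columns proportional to

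$$(1,0,1),\qquad(1,-2\eta,-1),\qquad(\eta,1,-\eta).$$

Take $X_0$ to be the Q-factor of $A^{-1}X_1$. Since $\eta\ne0$, we have $\tau<\infty$.

Write $r_t(\lambda)=P_{t+1}(\lambda)/P_t(\lambda)$ and $S=[\frac1{20},\frac12]$. For large $\Gamma$,

$$b_1=\frac{10+\eta^2(\Gamma+2)}{1+2\eta^2}$$

ranges from about 13 to about 15. So $r_1(10)=10-b_1^2/20$ maps some compact interval $I_1$ of values of $\eta$ onto $S$. On $I_1$ we have $r_1(2)=2-b_1^2/4\in[-48,-45]$. We always have $r_t(\Gamma)\ge\Gamma/2$, because $b_t\le\Gamma$.

Let $t\ge2$. Suppose that on a compact interval $I_{t-1}$:

- $r_s(10)\in S$ for $1\le s<t$, and $r_{t-1}(10)$ maps onto $S$;
- $r_s(2)\in[1+2^{-s},3]$ for $2\le s<t$.

Put $\pi_i=P_t(\lambda_i)/P_1(\lambda_i)\ne0$. Then $|\pi_2/\pi_3|\le2^{1-t}$ and $|\pi_3/\pi_1|\le(96/\Gamma)^{t-1}$. The first and third columns of $X_t$ are proportional to $(\pi_1,0,\pi_3)$ and $(\eta/\pi_1,1/\pi_2,-\eta/\pi_3)$.

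The rows of $X_t$ have unit norm. Hence the first two squared entries of its second column are at most $\pi_3^2/\pi_1^2$ and $2\eta^2\pi_2^2/\pi_3^2$. Therefore

$$0\le b_t-2\le\Gamma\pi_3^2/\pi_1^2+16\eta^2\pi_2^2/\pi_3^2=O(4^{-t}/\Gamma),$$

with an absolute constant. For large $\Gamma$ this gives $1\le\beta_t\le1+4^{-t}$.

By Eq. (3), $r_2(2)\in[2,3]$. For $t\ge3$,

$$2\ge r_t(2)\ge2-\frac{1+4^{-t}}{1+2^{1-t}}\ge1+2^{-t}.$$

The continuous function $r_t(10)=10-\beta_t/r_{t-1}(10)$ takes a value at most $-10$ and a value at least 7 on $I_{t-1}$. It therefore maps a compact subinterval $I_t$ onto $S$, which completes the induction.

For $\eta\in\bigcap_tI_t$ there is no breakdown, and the third column tends to $u_2$ up to sign. Thus $\sin\theta_{2,t}\to1$. ∎

## B MISSING PROOFS

**Proof of Lemma 3.5.** By Eq. (3) and $\beta_t\le\mu^2/4$, the ratios $r_t=a_{t+1}/a_t$ remain in $[\mu/2,\mu]$. We have $\mu/r_t=2-2g_t$ and $\beta_t/(r_tr_{t-1})=1-2g_t$. Dividing the recurrence for $y$ by $a_{t+1}$ gives

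$$Q_{t+1}=(2-2g_t)xQ_t-(1-2g_t)Q_{t-1}.$$

This is Eq. (5). Eq. (6) follows because $4g_t(1-g_t)\ge2g_t$. Finally, Eq. (3) reads $g_t/(1-g_t)=g_{t-1}+e_t(1-g_{t-1})$, which is Eq. (7). ∎

**Proof of Lemma 3.6.** Assume $\phi>0$, since the case $\phi=0$ is immediate. Apply Lemma 3.5 to $(a,y)=(P(\mu),P(\lambda))$ with $t_0=0$, and to $(G_{\cdot,s}(\mu),G_{\cdot,s}(\lambda))$ with $t_0=s+1$. In both cases $Q_{t_0}=1$ and $Q_{t_0+1}=\cos\phi$. Thus $\|v_{t_0+1}\|=\sin\phi$, and Eq. (6) gives $|Q_t|\le1$.

For $(a,y)=(P(\mu),G_{\cdot,s}(\lambda))$ we have $\|v_{s+1}\|=1/P_{s+1}(\mu)$, which gives the third bound. The last bound follows from variation of constants:

$$P_t(\nu)-P_t(\mu)=(\nu-\mu)\Big(\tfrac12G_{t,0}(\mu)+\sum_{1\le s<t}G_{t,s}(\mu)P_s(\nu)\Big),$$

in which all terms are nonnegative. ∎

**Proof of Lemma 3.7.** If $b_t=0$, then $AX_t$ is rank deficient and the next step breaks down. So $\beta_t>0$. Write $Y_t(\lambda)=|P_t(\lambda)|+|P_{t+1}(\lambda)|$.

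*The limit of $b_t$.* Since $\theta_{p,t}\to0$, we have $\lambda_{\min}(M_t)\to2$. This settles the Ritz rule and gives $\liminf b_t\ge2$ for the diagonal rule. For the latter, suppose $\bar b=\limsup b_t>2$. Let $m<p$ be the number of eigenvalues above $\bar b$. We show that $\theta_{m,t}\to0$ if $m\ge1$.

Choose $\mu\in(\bar b,\lambda_m)$ and $t_0$ with $b_t\le\mu$ for $t>t_0$. Fix $j\le m$. Let $\tilde a$ and $\tilde y$ be the solutions at $\mu$ and $\lambda_j$ whose values at $t_0,t_0+1$ are $(1,\mu/2)$ and $(1,\lambda_j/2)$. By Eq. (5), $\tilde y_t/\tilde a_t\to\infty$ and $\tilde y_{t+1}/\tilde y_t\ge\lambda_j/2$. By Eq. (6), every solution at a point of $[0,\mu)$ is $O(\tilde a_t)$.

For two solutions $y,y'$ at the same point, $y_{t+1}y'_t-y_ty'_{t+1}$ is a constant multiple of $\Pi_t=\beta_1\cdots\beta_t$. Pairing $P(\lambda_n)$ with an independent solution gives $Y_t(\lambda_n)=\Omega(\Pi_t/\tilde a_t)$.

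By the same identity, the increments of $P_t(\lambda_j)/\tilde y_t$ are a constant multiple of $\Pi_t/(\tilde y_t\tilde y_{t+1})$. These quantities shrink by a factor at most $(\mu/\lambda_j)^2$ per step, so $P_t(\lambda_j)/\tilde y_t$ converges. If the limit were zero, then $Y_t(\lambda_j)=O(\Pi_t/\tilde y_t)=o(Y_t(\lambda_n))$, contrary to Eq. (9). Hence $P_t(\lambda_i)/P_t(\lambda_j)\to0$ for $j\le m<i$, and $\theta_{m,t}\to0$.

It follows, also when $m=0$, that the mean of the last $p-m$ diagonal entries of $M_t$ tends to the mean of $\lambda_{m+1},\dots,\lambda_p$. This limit is below $\bar b$, a contradiction. So $b_t\to2$.

*The remaining claims.* The transfer matrices $\begin{bmatrix}\lambda&-\beta_t\\1&0\end{bmatrix}$ are invertible. For $\lambda\in[0,2]$ they converge to a matrix whose eigenvalues have modulus one, so $Y_t(\lambda)=e^{o(t)}$.

For $\lambda>2$ we use Poincaré's theorem (Elaydi, 2005, Chapter 8). It states that if $0\ne\beta_t\to1$, the ratios of any nonzero solution converge to a root of $r^2-\lambda r+1$. For $\lambda=\lambda_j$ with $j<p$, Eq. (9) excludes the root below 1. This proves the ratio limit and the $O(q^t)$ bounds.

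In particular $H_{p-1,t}=O(q^t)$. The vector $u_p+U_{-p}h_t$ lies in the range of $X_t$ and is orthogonal to $U_{p-1}$. After normalization it therefore equals the last column of $X_t$, up to sign and an error $O(q^t)$.

Thus $M_t$ is within $O(q^t)$ of a block diagonal matrix. One block has eigenvalues $\lambda_1,\dots,\lambda_{p-1}$, and the other is the Rayleigh quotient of this vector. Eq. (10) follows for both rules. ∎

**Proof of Lemma 3.8.** All indices and sums below start at a sufficiently large time. By Eq. (10), $e_t\ge-C_0q^t$ for some $C_0>0$. Put $r_t=1+z_t$. Eq. (3) becomes

$$z_t=\frac{z_{t-1}+e_t}{1+z_{t-1}}.$$

Let $K=2C_0/(1-q)$. By monotonicity, $z_{t-1}\ge Kq^{t-1}$ implies $z_t\ge Kq^t$ for large $t$. Also $z_{t-1}<-1$ implies $z_t>1$. So one of two cases holds for all large $t$:

$$\text{(a) } z_t\ge Kq^t,\qquad\text{(b) }-1<z_t<Kq^t.$$

In both cases $r_t>0$, so $\beta_{t+1}/2<r_t<2$. The upper and lower limits of $r_t$ both solve $r=2-1/r$, which gives $z_t\to0$. Either the negative or the positive parts of $z_t$ are summable. Hence $\sum_{s<t}|z_s|=O(1+|\log|a_t||)$.

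The identity $\beta_t=r_{t-1}(2-r_t)$ gives

$$\sum_{s\le t}\log\beta_s=\sum_{s\le t}\log(1-z_s^2)+O(1).$$

Since the negative parts of $e_t$ are summable, we obtain

$$1+\sum_{s\le t}|e_s|\asymp1+\sum_{s\le t}z_s^2\le O(1)+o(1)\,\big|\log|a_t|\big|.\tag{15}$$

Fix $i>p$. In a suitable fixed basis, the transfer matrices at $\lambda_i$ are invertible and equal $O_{\phi_i}+O(|e_t|)$. Eq. (15) therefore gives

$$|\log Y_t(\lambda_i)|\le O(1)+\tfrac14\big|\log|a_t|\big|.\tag{16}$$

By Eq. (9), $Y_t(\lambda_i)/|a_t|\to0$. Together with Eq. (16), this forces $|a_t|\to\infty$. In case (b) the sequence $a_t$ would be bounded, so case (a) holds.

Change the sign so that $a_t>0$. The increments $d_t=a_{t+1}-a_t>0$ satisfy $d_t-d_{t-1}=e_ta_{t-1}\ge-O(q^{t/2})$. They therefore have a limit in $[0,\infty]$. A zero limit would give $d_t=O(q^{t/2})$ and a bounded $a_t$. So $a_t=\Omega(t)$.

Eqs. (10) and (16) now give $|e_t|=O(a_t^{-3/2}+q^t)=O(t^{-3/2})$. Hence $\sum|e_t|<\infty$, and $\sum z_t^2<\infty$ by Eq. (15).

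After undoing the rotation, the state at $\lambda_i$ evolves by invertible matrices $I+O(|e_t|)$. It therefore converges to a nonzero vector, which is the last claim. ∎

**Proof of Lemma 3.9.** Since $R_t$ is triangular, the first $j$ columns satisfy Eq. (4) on their own, with noise $\xi_s^{(j)}$. Put $\mathbf y_s=\widehat X_s^{(j)}\mathbf c$ and $n_s=\|U_j^\top\mathbf y_s\|$. The forcing $\zeta_s$ has norm at most $\delta n_s\sec\theta_{j,s}$. Hence

$$n_1\ge\nu n_0/2,\qquad n_{s+1}\ge\nu n_s-\beta_sn_{s-1}\quad(1\le s<t).$$

For $\mathbf c\ne0$, induction with Eq. (3) gives $n_{s+1}/n_s\ge P_{s+1}(\nu)/P_s(\nu)>0$. In particular, $U_j^\top\widehat X_t^{(j)}$ is invertible.

Now normalize $n_t=P_t(\nu)$, so that $n_s\le P_s(\nu)$. Project Eq. (13) onto $U_{-j}$ and apply the first two bounds of Lemma 3.6 at $\mu_*\ge\lambda_{j+1}$. Maximizing over $\mathbf c$ gives the stated inequality. ∎

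**Proof of Lemma 3.10.** The sets $J_1$ and $J_2$ are empty. For $m\ge4$, put $w=\max\{2,m/8\}$ and $\sigma=1/(4m)\ge1/(32w)$. Call $t\in J_m$ with $t+w\le T$ a *damping time* if $\ell_s\ge w$ throughout $[t,t+w-1]$.

If $t\in J_m$ with $t+w\le T$ is not a damping time, then $w=m/8$, and Eq. (7) gives $\ell_{t+w}<2w$. That is, $t+w\in J_{m/4}$. Therefore

$$|J_m|\le|J_{m/4}|+w+\#\{\text{damping times}\}.\tag{17}$$

*Each damping window contracts $V$.* On the window of a damping time $t$, Eq. (7) gives $1/(9w)\le g_s\le1/w$. Fix $\phi\in[\sigma,\pi/2]$. Let $\Sigma=\sum_sD_s^2$ over the window, and let $\bar\Sigma$ be the same sum for the undamped sequence $\bar v_s=O_\phi^{s-t}v_t$.

Eq. (6) gives $\|v_s-\bar v_s\|\le2\sqrt{\Sigma/w}$, so $\bar\Sigma\le9\Sigma$. Direct summation gives

$$\bar\Sigma\ge\frac w2\Big(1-\frac{|\sin w\phi|}{w\sin\phi}\Big)\|v_t\|^2,\qquad\frac{\sin w\phi}{w\sin\phi}=\cos\phi\,\cos2\phi\,\cos4\phi\cdots\cos\frac{w\phi}2 .$$

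One of the angles in this product lies in $[1/64,\pi/2]$. Eq. (6) then yields

$$\|v_{t+w}\|^2\le\|v_t\|^2-\frac{2\Sigma}{9w}\le\Big(1-\frac{1-\cos(1/64)}{81}\Big)\|v_t\|^2 .$$

*Counting.* Select disjoint damping windows greedily from the left. The selected windows cover all damping times up to the end of the last one. After $O(\log(2\tau m))$ of them, $16\tau^2V_t(\sigma)^2\le1/(4m^2)$. Eq. (14) then gives $e_t\le1/(2m^2)$ at all later times up to $T$.

From that point Eq. (7) implies $\ell_t\ge\min\{\ell_{t-1},m\}+\frac12$. So $J_m$ has no elements after a further $2m$ steps. There are thus $O(m\log(2\tau m))$ damping times. Summing Eq. (17) over $m,m/4,m/16,\dots$ completes the proof. ∎
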